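# The Rank of a Cross-Validated Metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation metric learning fits a multiple-index model by minimizing the leave-one-out error of a kernel smoother over positive semi-definite matrices of bounded rank. We ask what the fit does with ranks that it does not need. When the irrelevant part of the predictor is symmetric and independent of the relevant part, we find the joint limit law of the gains from all superfluous ranks, the spurious eigenvalues, and the rank of the global minimizer. The gains have order $1/n$ in every structural dimension. For normal predictors and trimming on the indices, the successive cross-validation ratios converge, after centering and scaling, to the squared positive parts of the eigenvalues of a Gaussian orthogonal ensemble. The scale factor depends on the structural dimension alone, and on average half of the irrelevant directions survive. Symmetry cannot be dropped: independent but asymmetric noise predictors can reduce the leading error term by an arbitrarily large factor.

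*Key words and phrases:* Gaussian orthogonal ensemble; Metric learning; Multiple-index model; Wilks phenomenon.

## 1. Introduction

Consider the multiple-index model
$$Y=g(L_0^\top X)+\epsilon,\tag{1.1}$$
where $X\in\mathbb R^p$ and the $d$ columns of $L_0$ span the central mean subspace (CMS). Dai, Chen, Li and Lin (2022) proposed *cross-validation metric learning* (CVML) for this model. Their estimator $\hat M_r$ minimizes the leave-one-out error $\mathrm{CM}_n(M)$ of a Nadaraya–Watson smoother over Mahalanobis metrics of rank at most $r$. To estimate $d$, they increase $r$ until $\mathrm{CM}_n(\hat M_r)/\mathrm{CM}_n(\hat M_{r+1})$ is within a threshold $\tau_n$ of one. For $r\ge d$, their Proposition 1 gives convergence of this ratio to one. It does not say whether an extra rank is used, or how much it gains.

Several results suggest that extra ranks should go unused. Zhang (1991) showed that cross-validation selects the number of covariates in kernel regression consistently, and Xia et al. (2002) obtained an analogue for $d$. For diagonal metrics, Hall, Li and Racine (2007) proved that the bandwidths of independent irrelevant regressors diverge. For discrete regressors, however, the probability of exact removal need not tend to one (Ouyang, Li and Racine, 2009). For full matrices, Conn and Li (2019) proved an oracle property of $K$-fold cross-validation, and Moriyama (2026) obtained risk rates along deterministic diverging bandwidths. The closest result on rank is that of Chen, Li, Liu and Ruan (2023). They learn a metric by kernel ridge regression with a fixed, small ridge parameter, and prove under independence that its rank equals $d$ with probability tending to one. To our knowledge, no limit law is available for the rank or the spurious eigenvalues of a cross-validated metric, or for the ratios above.

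We derive these laws for global minimizers, with no restriction on the bandwidths. In the normal case they are described by the Gaussian orthogonal ensemble (GOE). Limits of this form are known for parametric likelihood ratio tests on the boundary of the semi-definite cone (Anderson, 1989; Kuriki, 1993), and the final step of our proof follows the cone argument of Chernoff (1954). Fluctuations of order $1/n$ were found for a scalar bandwidth by Härdle, Hall and Marron (1988). The disappearance of nuisance functions from a nonparametric null law was named the Wilks phenomenon by Fan, Zhang and Zhang (2001).

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Conditions (C1)–(C5) are listed in the Appendix, and the Supplementary Material that follows it contains all proofs.

## 2. Cross-validation with superfluous ranks

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies from (1.1), with $d\ge1$ and $q=p-d\ge1$. We use the Gaussian kernel $K_M(y)=\exp(-y^\top My/2)$, as in the implementation of Dai et al. (2022). Put $W_{ii}=0$ and
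$$W_{ij}=\frac{K_M(X_j-X_i)}{\sum_{l\ne i}K_M(X_l-X_i)},\qquad \hat Y_i=\sum_jW_{ij}Y_j,\qquad \mathrm{CM}_n(M)=\frac1n\sum_iw(X_i)(Y_i-\hat Y_i)^2,$$
where $w$ is a trimming weight. Let $\hat M_r$ be any minimizer over $\{M\succeq0:\operatorname{rank}M\le r\}$. In particular, $\hat M_p$ has no rank constraint.

The minimal values and the ranks are invariant under affine changes of the predictor. We therefore use standardized coordinates $X=(U,V)\in\mathbb R^d\times\mathbb R^q$, in which $Y=g(U)+\epsilon$ and $\operatorname{cov}(X)=I$. The main assumptions are that $U$ and $V$ are independent and that $V$ is symmetric. Both hold for every nondegenerate normal design.

Throughout, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|$ is the Frobenius norm, $\lambda_k$ is the $k$th largest eigenvalue, and $\Rightarrow$ denotes convergence in distribution.

### 2.1. Limit law of the learned metric

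Let $f_U$ be the density of $U$, and let $\bar w(u)=Ew(u,V)$. For a positive definite $d\times d$ matrix $T$, define
$$b_T=\tfrac12\operatorname{tr}(T\ddot g)+\dot g^\top T\nabla\log f_U,\qquad \nu_T=\det(4\pi T)^{-1/2},\qquad R_0(T)=E(\bar wb_T^2)+\sigma^2\nu_T\int\bar w .$$
This is the usual asymptotic risk of the smoother that uses $U$ alone. It has a unique minimizer $T_0$ (Section S2). Write $b=b_{T_0}$, $\nu=\nu_{T_0}$ and $\kappa=1-2(2/3)^{d/2}+2^{-d/2}$.

For a symmetric $q\times q$ matrix $B$, put
$$\rho_B(v)=\tfrac12(v^\top Bv-\operatorname{tr}B),\qquad \chi_u(v,v')=w(u,v)\,v^\top Bv'-\{w(u,v)-\bar w(u)\}\rho_B(v').$$
With $V'$ an independent copy of $V$, define the positive definite quadratic forms
$$\mathcal Q(B)=\sigma^2\nu\int E\big[w(u,V)\{|BV|^2+\operatorname{var}\rho_B(V')\}\big]\,du,$$
$$\mathcal V(B)=\frac{\sigma^4\nu}{2}\int E\{\chi_u(V,V')+\chi_u(V',V)\}^2du+\operatorname{var}\rho_B(V)\Big\{\sigma^4\nu\kappa\int\bar w^2+\sigma^2E(\bar w^2b^2)\Big\}.$$
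Let $Z$ be the centered Gaussian symmetric matrix with $\operatorname{var}\langle Z,B\rangle=\mathcal V(B)$, and set
$$\Lambda_k(Z)=\max\{2\langle Z,B\rangle-\mathcal Q(B):B\succeq0,\ \operatorname{rank}B\le k\}.$$
Let $B^*$ be the unique maximizer for $k=q$.

**Theorem 1** (Limit law)**.** *Suppose that (C1)–(C5) hold. With probability tending to one, $\hat M_d,\dots,\hat M_p$ exist. Jointly for $k=1,\dots,q$,*

(i) $n\{\mathrm{CM}_n(\hat M_d)-\mathrm{CM}_n(\hat M_{d+k})\}\Rightarrow\Lambda_k(Z)$;

(ii) $n^{d/(2d+8)}\lambda_{d+k}(\hat M_p)\Rightarrow\lambda_k(B^*)$;

(iii) $\operatorname{rank}\hat M_p-d\Rightarrow\operatorname{rank}B^*$.

*The limit in* (iii) *gives positive probability to each of $0,1,\dots,q$.*

**Remark 1.** The spurious eigenvalues tend to zero, but the rank is inconsistent. In Chen et al. (2023), the population objective grows linearly in the irrelevant block of the metric, which forces exact zeros. The limiting CVML risk grows only quadratically in that block, so a random linear term determines the rank.

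**Remark 2.** By (ii), a spurious bandwidth $\lambda_{d+k}^{-1/2}$ is either infinite or of exact order $n^{d/(4d+16)}$. For a single index this is $n^{1/20}$. A moderate fitted bandwidth is therefore weak evidence that a direction is relevant.

### 2.2. The ratios used to determine the dimension

Let $G$ be a $q\times q$ GOE matrix: it is symmetric, with independent $N(0,1)$ entries on the diagonal and $N(0,1/2)$ entries above it. Let $\zeta\sim N(0,1)$ be independent of $G$, and put $n_w=\sum_iw(X_i)$.

**Corollary 1** (Wilks phenomenon)**.** *Suppose also that $V$ is normal and that $w(u,v)$ depends on $v$ only through $|v|$. There are constants $c>0$ and $a\ge0$ such that, jointly for $k=1,\dots,q$,*
$$n_w\left\{\frac{\mathrm{CM}_n(\hat M_{d+k-1})}{\mathrm{CM}_n(\hat M_{d+k})}-1\right\}\Rightarrow c\,\{\lambda_k(G)+a\zeta\}_+^2,$$
$$\operatorname{rank}\hat M_p-d\Rightarrow\#\{k:\lambda_k(G)+a\zeta>0\}.$$
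*If $w$ does not depend on $v$, then $a=0$. If $w(u,v)=1_S(u)$, then in addition*
$$c=c(d)=\frac13\Big\{5+\frac d4-2\Big(\frac23\Big)^{d/2}+2^{-d/2}\Big\}.\tag{2.1}$$

In the last case the limit does not depend on the link, the law of $U$, the error law or the set $S$. The general case includes weights that are functions of the Mahalanobis distance from the mean, which require no knowledge of the CMS. In every case of the corollary, the limiting excess rank has mean $q/2$, by symmetry.

**Corollary 2** (Sharp threshold)**.** *Under (C1)–(C5),*
$$P\big\{|\mathrm{CM}_n(\hat M_d)/\mathrm{CM}_n(\hat M_{d+1})-1|<\tau_n\big\}\to1\quad\text{if and only if}\quad n\tau_n\to\infty .$$

Thus $n\tau_n\to\infty$ is necessary for consistency of the sequential rule of Dai et al. (2022), and it suffices to exclude overestimation.

### 2.3. Asymmetric noise predictors

For diagonal metrics, the theorem of Hall et al. (2007) needs no symmetry. Full metrics behave differently. Let $\eta_0=n^{-1}\sum_iw(X_i)\epsilon_i^2$.

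**Theorem 2** (Failure without symmetry)**.** *For every $d\ge1$ and $\delta>0$, there are $q$ and a model satisfying (C1)–(C4), with $U$ normal and $w=1_S(u)$, such that $n^{4/(d+4)}\{\mathrm{CM}_n(\hat M_d)-\eta_0\}\to R_0(T_0)>0$ in probability and, with probability tending to one,*
$$\mathrm{CM}_n(\hat M_p)-\eta_0\le\delta\,\{\mathrm{CM}_n(\hat M_d)-\eta_0\}.$$

Here $V$ is independent of $(U,Y)$, yet a metric that retains it beats every metric of rank $d$. By Lemma 1 below, the improvement also holds for the conditional mean squared error of the fits. Localizing in an asymmetric $V$ shifts the neighbors of most points in one direction. The off-diagonal block of $M$ turns this into a shift in $U$, which cancels the smoothing bias. Noh et al. (2017) used a metric to reduce Nadaraya–Watson bias through a different, local construction.

## 3. Examples

**Example 3.1.** If $q=1$, then $B^*$ is a positive multiple of $Z_+$. Hence $P(\operatorname{rank}\hat M_p=d)\to1/2$ for every model and weight covered by Theorem 1.

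**Example 3.2.** In Corollary 1 with $a=0$, the limiting probability of the correct rank is the probability that $G$ is negative definite. For $q=2$, this is the Gaussian measure of a circular cone of half-angle $\pi/4$ in $\mathbb R^3$, namely $(2-\sqrt2)/4\approx0.146$. For large $q$ it is $3^{-\{1+o(1)\}q^2/4}$ (Dean and Majumdar, 2006).

**Example 3.3.** Models 1 and 2 of Dai et al. (2022) have normal predictors and $d=2$, and they satisfy (C1)–(C3). Take $p=10$ and $w=1_S(u)$ as in (C4). For both models, the scaled ratio at the true dimension converges to $(14/9)\lambda_1(G)_+^2$, with $G$ of order eight. The expected rank of the unconstrained metric converges to six.

## 4. Discussion

The results are asymptotic, and we have not assessed them by simulation. The central limit theorem behind them has effective sample size $n^{d/(d+4)}$, so convergence may be slow. The constant (2.1) requires trimming on the true indices. For other weights, Theorem 1 gives the law, but its coefficients depend on the model. We do not treat dependent $U$ and $V$, the untrimmed criterion, or premature stopping of the sequential rule below $d$.

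## Appendix: Assumptions and remarks

(C1) [*Design.*] $U$ and $V$ are independent, $EX=0$ and $\operatorname{cov}(X)=I$. The density $f=f_Uf_V$ is positive, $\log f$ has bounded continuous second derivatives, and $f(x)\le Ce^{-c|x|^2}$ for some $C,c>0$.

(C2) [*Link function.*] $g$ is three times continuously differentiable, with derivatives of polynomial growth. There is no $a\ne0$ with $a^\top\dot g\equiv0$.

(C3) [*Errors.*] $\epsilon$ is independent of $X$ and has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

(C4) [*Weight.*] $w(u,v)=1_S(u)w_1(u,v)$, where $S$ is compact and convex and $w_1$ is Lipschitz with values in $[0,1]$. Moreover, $w$ is bounded away from zero on the ball $\mathbb B$ of Lemma 2, which depends only on $f$ and $g$.

(C5) [*Symmetry.*] $f_V(v)$ and $w(u,v)$ are even in $v$.

Condition (C1) allows each block to be a finite normal mixture with a common covariance. The last part of (C2) says that $d$ cannot be reduced. The last part of (C4) prevents trimming from hiding the structure of $g$.

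## Supplementary Material

Put $h=n^{-1/(d+4)}$ and $N=h^{-d}=nh^4$. Write $w_i=w(X_i)$, $\bar w_i=\bar w(U_i)$, $g_i=g(U_i)$, $X_{ij}=(U_{ij},V_{ij})=X_j-X_i$, $\ell_{ij}=X_{ij}^\top MX_{ij}/2$ and $\beta_i=\sum_jW_{ij}(g_j-g_i)$. Define
$$\mathcal E_n(M)=n\{\mathrm{CM}_n(M)-\eta_0\},\qquad \mathcal R_n(M)=\sum_iw_i\Big(\beta_i^2+\sigma^2\sum_jW_{ij}^2\Big).$$
Positive constants $c,C$ may change from line to line. Condition (C5) is not used in Sections S1–S3.

We write $A_n=\tilde O(a_n)$ if $P(\sup|A_n|/a_n>n^\eta)=O(n^{-k})$ for all $\eta,k>0$, the supremum being over the indices and parameters under discussion. This is the stochastic domination of Erdős, Knowles and Yau (2013). For example, $X_i$, $Y_i$ and $\epsilon_i$ are $\tilde O(1)$.

We use two standard moment bounds. For i.i.d. $F_j$ with bounded moments of each order, Rosenthal's inequality gives
$$\sum_j(F_j-EF_j)=\tilde O\{(nEF_1^2)^{1/2}+1\}.\tag{S.1}$$
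Next, let $F_i$ and $F_{ij}$ be functions of the $i$th, and of the $i$th and $j$th, of a family of independent variables, centered in each argument. Two applications of Burkholder's inequality give, for $k\ge2$,
$$\Big\|\sum_iF_i+\sum_{i\ne j}F_{ij}\Big\|_{L^k}^2\le C_k\Big(\sum_i\|F_i\|_{L^k}^2+\sum_{i\ne j}\|F_{ij}\|_{L^k}^2\Big).\tag{S.2}$$
Outside Lemma 1, the parameter sets have polynomial diameter and the quantities considered have Lipschitz constants $\tilde O(n^C)$. A union bound over a polynomial grid then makes pointwise $\tilde O$ bounds uniform.

### S1. Comparison with the conditional risk

**Lemma 1.** *Uniformly over all $M\succeq0$, $\mathcal E_n-\mathcal R_n=\tilde O(1+\mathcal R_n^{1/2})$.*

*Proof.* We first bound the column sums of $W$ by the cone argument of Stone (1977). Fix $j$, and partition the vectors $M^{1/2}(X_i-X_j)$, $i\ne j$, among $C_p$ cones of angular diameter at most $\pi/3$. Order the vectors in each cone by length. If $i$ is $m$th in its cone, its $m-1$ predecessors are at least as close to it as $j$ is, so $W_{ij}\le1/m$. Column sums are thus at most $C\log n$. Row sums equal one, so $\|W\|_{\rm op}^2\le C\log n$.

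With $D=\operatorname{diag}(w_i)$ and $A=W^\top DW-2DW$,
$$\mathcal E_n-\mathcal R_n=2\beta^\top D(W-I)\epsilon+\epsilon^\top A\epsilon-\sigma^2\operatorname{tr}A .$$
Both $|(W-I)^\top D\beta|^2$ and $\|A\|^2$ are at most $C\mathcal R_n\log n$. Conditionally on the predictors, (S.2) proves the claim for each fixed $M$.

For uniformity, write $W_{ij}^{-1}=\sum_{l\ne i}\exp(\ell_{ij}-\ell_{il})$. The exponents are linear in $M$. The hyperplanes $\ell_{ij}-\ell_{il}=mn^{-5}$, for integers $|m|\le n^6$, cut the matrix space into polynomially many cells. Within a cell, either some exponent exceeds $n$, so that $W_{ij}\le e^{-n}$, or $W_{ij}^{-1}$ varies by a factor $1+O(n^{-5})$. Hence $\mathcal E_n$ and $\mathcal R_n$ vary by $\tilde O(n^{-3})$ within a cell. A conditional union bound over one positive semi-definite representative of each cell finishes the proof. ∎

### S2. A lower bound for the bias

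For $0\preceq\Sigma\preceq I$, let $\xi\sim N(0,\Sigma)$ and define
$$\varphi_x(y)=e^{|y|^2/2}f(x+y),\qquad z_\Sigma(x)=E\varphi_x(\xi),\qquad E_xF(\xi)=E\{F(\xi)\varphi_x(\xi)\}/z_\Sigma(x).$$
If $\Sigma=(I+M)^{-1}$, then
$$E\{K_M(X-x)F(X-x)\}=\det(2\pi\Sigma)^{1/2}z_\Sigma(x)\,E_xF(\xi).\tag{S.3}$$
So $\beta_\Sigma(x)=E_xg(u+\xi_u)-g(u)$ is the population bias. Put $s=s(\Sigma)=\|\Sigma_{uu}\|+\|\Sigma_{uv}\|$.

For $x$ in a compact set, $\varphi_x$ and its first two derivatives are bounded by $Ce^{(1/2-c)|y|^2}$. Write $\xi=\Sigma^{1/2}\xi_0$, with $\xi_0$ standard normal. Dominated convergence shows that $z_\Sigma>0$, $\beta_\Sigma$ and $\psi_\Sigma=E\nabla\varphi_x(\xi)/z_\Sigma$ are jointly continuous in $(\Sigma,x)$. The same bound gives $E_x\{|\xi_u|^k(1+|\xi|)^l\}\le Cs^{k/2}$.

Gaussian integration by parts gives $E_x\xi=\Sigma\psi_\Sigma$ and $E_x\xi_u\xi_u^\top=\Sigma_{uu}+O(s^2)$. Therefore, uniformly for $x$ in compact sets,
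$$\beta_\Sigma=\dot g^\top(\Sigma_{uu}\psi^u_\Sigma+\Sigma_{uv}\psi^v_\Sigma)+\tfrac12\operatorname{tr}(\Sigma_{uu}\ddot g)+O(s^{3/2}).\tag{S.4}$$

**Lemma 2.** *There are a ball $\mathbb B$ centered at the origin and $c>0$ such that $\int_{\mathbb B}\beta_\Sigma^2f\ge c\,s(\Sigma)^2$ for all $0\preceq\Sigma\preceq I$.*

*Proof.* Otherwise there are $\Sigma_m$ with $\int_{|x|\le m}\beta_{\Sigma_m}^2f<s(\Sigma_m)^2/m$. Along a subsequence, $\Sigma_m\to\Sigma$.

Suppose that $\Sigma_{uu}\ne0$. Then $\beta_\Sigma\equiv0$. Exchanging $x$ and $x+\xi$ gives
$$0=\int g\beta_\Sigma z_\Sigma f=-\tfrac12E\Big[e^{|\xi|^2/2}\int\{g(u+\xi_u)-g(u)\}^2f(x)f(x+\xi)\,dx\Big],$$
the integrals converging absolutely by (C1). So $g$ is constant along the range of $\Sigma_{uu}$, contrary to (C2).

Suppose that $\Sigma_{uu}=0$. Then $s(\Sigma_m)\to0$, $\psi^u_\Sigma=\nabla\log f_U$, and $\psi=\psi^v_\Sigma$ depends on $v$ only. Along a further subsequence, $(\Sigma_{m,uu},\Sigma_{m,uv})/s(\Sigma_m)\to(T,D)\ne0$, with $T\succeq0$. By (S.4),
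$$b_T(u)+\dot g(u)^\top D\psi(v)\equiv0.\tag{S.5}$$

We claim that $a^\top\psi$ is constant only for $a=0$. Split $v=(v_1,v_2)$, where $v_1$ lies in the eigenspace of $\Sigma_{vv}$ for the eigenvalue one, and let $\Sigma_2$ be the remaining block. The measure $e^{|y|^2/2}N(0,\Sigma_{vv})(dy)$ is the product of Lebesgue measure in $y_1$ and a finite measure in $y_2$. Hence $z_\Sigma=f_U(u)z(v_2)$, with $z$ positive and integrable.

The identities $\psi_\Sigma=E_x\xi+\nabla\log z_\Sigma$ and $E_x\xi=\Sigma\psi_\Sigma$ show that $\psi_1+v_1$ depends on $v_2$ only, and that $\psi_2=(I-\Sigma_2)^{-1}\nabla\log z$. If $a^\top\psi$ is constant, then $a_1=0$. Also $a_2=0$, since the logarithm of an integrable function cannot have a constant derivative in a nonzero direction. This proves the claim.

Now (S.5) gives $D^\top\dot g\equiv0$, so $D=0$ and $b_T\equiv0$. Since $2f_U^2b_T=\operatorname{div}(f_U^2T\dot g)$, integration against $g$ gives $\int\dot g^\top T\dot g\,f_U^2=0$. Thus $T=0$, a contradiction. ∎

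Taking $\Sigma=\operatorname{diag}(tT,0)$ with $t\downarrow0$ gives $E(\bar wb_T^2)\ge c\|T\|^2$ for $T\succeq0$. The choice $T=aa^\top$ in the same limit shows that the values of $\dot g$ on $\mathbb B$ span $\mathbb R^d$.

It follows that $R_0$ has compact sublevel sets. Its Hessian is positive definite, because that of $-\log\det T$ is. So $T_0$ exists and is unique. Differentiating $R_0(tT_0)$ at $t=1$ gives
$$E(\bar wb^2)=\frac d4\sigma^2\nu\int\bar w.\tag{S.6}$$

### S3. Localization and the limiting risk

Let $\Theta$ consist of the triples $\theta=(T,\Gamma,B)$ with $T$ positive definite, $\Gamma\in\mathbb R^{d\times q}$ and $B\succeq0$. Define $M(\theta)$ by
$$y^\top M(\theta)y=h^{-2}(y_u+h^2\Gamma y_v)^\top T^{-1}(y_u+h^2\Gamma y_v)+y_v^\top By_v.\tag{S.7}$$
Then $\operatorname{rank}M(\theta)=d+\operatorname{rank}B$. We write $\mathcal E_n(\theta)$ for $\mathcal E_n\{M(\theta)\}$.

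**Lemma 3.** *For each $C_1>0$ there is a compact $\mathcal C\subset\Theta$ such that, with probability tending to one, every $M\succeq0$ with $\mathcal E_n(M)\le C_1N$ belongs to $M(\mathcal C)$.*

*Proof.* By Lemma 1, we may assume that $\mathcal R_n(M)\le2C_1N$. Put $\Sigma=(I+M)^{-1}$ and $\omega(M)=(\det\Sigma)^{1/2}$. For $x\in\mathbb B$, (S.3) shows that $EK_M(X-x)$ and $EK_M^2(X-x)=EK_{2M}(X-x)$ have exact order $\omega$. It also gives $E[K_M^2(X-x)\{g(U)-g(u)\}^2]\le C\omega s$.

By (S.1), uniformly over $X_i\in\mathbb B$ and $\omega\ge h^d/\log n$, and with probability tending to one,
$$\sum_jW_{ij}^2\ge\frac c{n\omega},\qquad \beta_i=\beta_\Sigma(X_i)+\tilde O(h^2s^{1/2}+h^4).\tag{S.8}$$
In this range, therefore, $\mathcal R_n\ge c/\omega$.

To handle smaller $\omega$, note that $\sum_jW_{ij}(tM)^2=\Pi(2t)/\Pi(t)^2$, where $\Pi(t)=\sum_{j\ne i}e^{-t\ell_{ij}}$. This ratio is nondecreasing in $t$, because $\Pi$ is log-convex. If $\omega(M)<h^d/\log n$, choose $t<1$ with $\omega(tM)=h^d/\log n$. Then (S.8) gives $\mathcal R_n(M)\ge cN\log n$, which is excluded. Hence $\omega\ge ch^d$.

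By (S.4), $\beta_\Sigma/s$ is bounded on $\mathbb B$. Lemma 2 and (S.1) give $\sum_{X_i\in\mathbb B}\beta_\Sigma(X_i)^2\ge cns^2$. Combining this with (S.8) gives $s\le Ch^2+hs^{1/2}$, and so $s\le Ch^2$.

Let $J=\operatorname{diag}(hI_d,I_q)$. The matrix $J^{-1}\Sigma J^{-1}$ is bounded, has determinant at least $c$, and has off-diagonal block $O(h)$. Its inverse $J(I+M)J$ has the same three properties. Thus $h^2M_{uu}$ lies in a compact set of positive definite matrices, and $M_{uv}$ and $M_{vv}$ are bounded. This is the assertion. ∎

Define $\mu_B(v)=EK_B(V-v)$, $m_B(v)=E\{(v-V)K_B(V-v)\}/\mu_B(v)$, and
$$r_\theta(x)=\{b_T(u)+\dot g(u)^\top\Gamma m_B(v)\}^2+\frac{\sigma^2\nu_T\,\mu_{2B}(v)}{f_U(u)\mu_B(v)^2},\qquad R(\theta)=E\{w(X)r_\theta(X)\}.$$
By Fatou's lemma, $R$ is lower semicontinuous. Jensen's inequality gives
$$\mu_B(v)\ge\exp\{-(\operatorname{tr}B+v^\top Bv)/2\}.\tag{S.9}$$

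**Lemma 4.** *Let $\mathcal C\subset\Theta$ be compact.*

(a) *If $t<\inf_{\mathcal C}R$, then $P(\inf_{\mathcal C}\mathcal E_n/N>t)\to1$.*

(b) *If $R(\theta)<\infty$ and $P\{\min_i\mu_B(V_i)\ge h^{1/6}\}\to1$, then $\mathcal E_n(\theta)/N\to R(\theta)$ in probability.*

(c) *If $\delta_n\to0$, then $\mathcal E_n/N-R=\tilde O(h^{1/2})$ on $\mathcal C\cap\{\|B\|\le\delta_n\}$.*

*Proof.* For $u\in S$ and all $y\in\mathbb R^d$, we have $f_U(u+y)=f_U(u)+O(|y|)$ and
$$\{g(u+y)-g(u)\}f_U(u+y)=f_U(u)\{\dot g^\top y+\tfrac12y^\top\ddot gy+\dot g^\top y\,y^\top\nabla\log f_U\}+O(|y|^3).$$
For $U_i\in S$, consider the three sums
$$\sum_{j\ne i}e^{-\ell_{ij}},\qquad\sum_{j\ne i}e^{-2\ell_{ij}},\qquad h^{-2}\sum_{j\ne i}e^{-\ell_{ij}}(g_j-g_i).$$
Compute their means given $X_i$ by substituting $U_{ij}=hz-h^2\Gamma V_{ij}$, and bound their fluctuations by (S.1). After division by $h^{-4}\det(2\pi T)^{1/2}f_U(U_i)$, they equal
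$$\mu_B,\qquad2^{-d/2}\mu_{2B},\qquad\mu_B(b_T+\dot g^\top\Gamma m_B),\tag{S.10}$$
evaluated at $X_i$, with errors $\tilde O(h)$ uniformly on $\mathcal C$. Each quantity in (S.10) is $\tilde O(1)$. Whenever $\mu_B(V_i)\ge h^{1/6}$, it follows that
$$h^{-4}\Big(\beta_i^2+\sigma^2\sum_jW_{ij}^2\Big)-r_\theta(X_i)=\tilde O\{h\mu_B(V_i)^{-3}\}=\tilde O(h^{1/2}).$$

By Lemma 1 and $N^{-1/2}\le h^{1/2}$, it suffices to prove the assertions for $\mathcal R_n$.

For (a), keep only the indices with $|V_i|\le k$. Their contribution to $\mathcal R_n/N$ converges uniformly to $E(wr_\theta1_{|V|\le k})$. These continuous functions increase to $R$, so their minima over $\mathcal C$ increase to $\inf_{\mathcal C}R$.

Part (b) follows from the law of large numbers. In (c), (S.9) and (C1) show that $\mu_B(V_i)^{-1}=\tilde O(1)$, and that each moment of $wr_\theta$ is bounded for large $n$. Apply (S.1). ∎

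### S4. The Hessian

Assume (C5) in Sections S4–S6. Then $m_B$ is odd, so
$$R(\theta)=R_0(T)+E\{w(\dot g^\top\Gamma m_B)^2\}+\sigma^2\nu_TE\{w(\mu_{2B}/\mu_B^2-1)/f_U\}.$$
Here $\mu_{2B}(v)/\mu_B(v)^2-1$ is the variance of $K_B(V-v)/\mu_B(v)$, which is positive unless $B=0$. Also $m_0(v)=v$. Hence $\theta_0=(T_0,0,0)$ is the unique minimizer of $R$.

By (S.9) and (C1), $R$ has bounded derivatives up to any given order on some neighborhood of $\theta_0$ in $\Theta$. The first-order term in $B$ of $K_B(v'-v)/\mu_B(v)$ is $v^\top Bv'-\rho_B(v')$. By symmetry, its variance in $v'$ is $|Bv|^2+\operatorname{var}\rho_B$. Thus
$$R(\theta)=R_0(T)+E\{w(\dot g^\top\Gamma V)^2\}+\mathcal Q(B)+O(|\theta-\theta_0|^3).\tag{S.11}$$
In particular, $\nabla^2R(\theta_0)$ is block diagonal and positive definite.

Let $\Theta(\delta)=\{\theta\in\Theta:|\theta-\theta_0|\le\delta\}$. By Lemmas 3 and 4(a,b), there is $\delta_n\to0$ such that $\{M:\mathcal E_n(M)\le\mathcal E_n(\theta_0)\}$ lies in $M\{\Theta(\delta_n)\}$ with probability tending to one. Lemma 4(c) and (S.11) improve the radius to $h^{1/5}$. On this event, all $\hat M_r$ with $r\ge d$ exist and have parameters in $\Theta(h^{1/5})$.

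To pass from values to derivatives, we use an interpolation of Landau–Kolmogorov type.

**Lemma 5.** *Let $a_n\ge n^{-1}$. Suppose that on $\Theta(2/\log n)$, $F_n=\tilde O(a_n)$ and each derivative of $F_n$ is $\tilde O(n)$. Then each derivative of $F_n$ is $\tilde O(a_n)$ on $\Theta(1/\log n)$.*

*Proof.* Put $t=n^{-\eta}$. Expand $F_n(\theta+ty)$ to degree $k-1$ in $y$, for $|y|\le1$ with positive semi-definite last component. This set has interior points, so the supremum of a polynomial over it controls the coefficients. For $j<k$,
$$t^j|\nabla^jF_n(\theta)|\le C_k(\sup|F_n|+t^k\sup|\nabla^kF_n|).$$
Take $k>2/\eta$. Since $\eta>0$ is arbitrary, the lemma follows. ∎

On $\Theta(2/\log n)$, each $\theta$-derivative of $\ell_{ij}$ is bounded by $C(\ell_{ij}+|V_{ij}|^2)$. By (S.9) and (S.10), $W_{ij}=\tilde O(e^{-\ell_{ij}})$ for $U_i\in S$. Splitting at $\ell_{ij}=\log^2n$ gives $\sum_jW_{ij}\ell_{ij}^k=\tilde O(1)$ for each $k$.

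Every derivative of $\hat Y_i$ is a polynomial in $W$-averages of products of $Y_j$ and derivatives of $\ell_{ij}$, and is therefore $\tilde O(1)$. So each derivative of $\mathcal E_n$ is $\tilde O(n)$. Lemmas 4(c) and 5 now give
$$N^{-1}\nabla^2\mathcal E_n(\theta)=\nabla^2R(\theta_0)+\tilde O(h^{1/5})\quad\text{on }\Theta(2h^{1/5}).\tag{S.12}$$

### S5. The score

Put $Z_n(T)=-\tfrac12N^{-1/2}\nabla_B\mathcal E_n(T,0,0)$ and $Z_n=Z_n(T_0)$.

**Lemma 6.** *Uniformly for $T$ near $T_0$, both $Z_n(T)$ and $N^{-1/2}\nabla_\Gamma\mathcal E_n(T,0,0)$ are $\tilde O(1)$. Moreover, $Z_n\Rightarrow Z$.*

*Proof.* At $(T,0,0)$, the fitted values depend only on $\mathcal G=\sigma(U_i,\epsilon_i:i\le n)$, which is independent of the $V_i$. Set the rows of $W$ with $U_i\notin S$ to zero, and put
$$a_{ij}=(Y_i-\hat Y_i)W_{ij}(Y_j-\hat Y_i),\qquad A_j=\sum_i\bar w_ia_{ij}.$$
Differentiation gives $\partial\mathcal E_n=2\sum_{i,j}w_ia_{ij}\,\partial\ell_{ij}$. Since $\sum_ja_{ij}=0$,
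$$\langle\nabla_\Gamma\mathcal E_n,\Gamma\rangle=2\sum_{i\ne j}w_ia_{ij}U_{ij}^\top T^{-1}\Gamma V_{ij},\tag{S.13}$$
$$\sqrt N\langle Z_n(T),B\rangle=\sum_{i\ne j}a_{ij}\chi_{U_i}(V_i,V_j)-\sum_jA_j\rho_B(V_j).\tag{S.14}$$
By (C5), $\chi_u$ is centered in each argument.

*Step 1: bounds.* Let $\phi_T$ be the $N(0,T)$ density. By (S.10), for $U_i\in S$,
$$W_{ij}=\frac{h^4\phi_T(U_{ij}/h)}{f_U(U_i)}\{1+\tilde O(h)\},\qquad\beta_i=h^2b_T(U_i)+\tilde O(h^3).\tag{S.15}$$
Weights with $|U_{ij}|>h\log n$ are smaller than every power of $n^{-1}$, and we discard them. Each point has $\tilde O(h^{-4})$ neighbors within distance $4h\log n$.

By (S.2), $\Delta_i=\hat Y_i-g_i=\beta_i+\sum_kW_{ik}\epsilon_k$ is $\tilde O(h^2)$. Therefore
$$a_{ij}=W_{ij}(\epsilon_i-\Delta_i)(\epsilon_j+g_j-g_i-\Delta_i)=W_{ij}\epsilon_i\epsilon_j+\tilde O(h^5).\tag{S.16}$$
Another use of (S.2) shows that $\sum_ja_{ij}U_{ij}$ and $\sum_iw_ia_{ij}U_{ij}$ are $\tilde O(h^2)$.

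Condition on $\mathcal G$ and on the unordered pairs $\{V_i,-V_i\}$. This fixes the $w_i$. Then (S.13) is a sum of $n$ independent signs with coefficients $\tilde O(h^2)$, so it is $\tilde O(\sqrt N)$.

By (S.2), $\sum_i\bar w_iW_{ij}\epsilon_i(g_j-g_i-\Delta_i)=\tilde O(h^3)$. Here we use that $\Delta_i$ does not involve $\epsilon_i$. The first equality in (S.16) now gives
$$A_j=\epsilon_j\Big(\sum_{k\ne j}P_{jk}\epsilon_k-\gamma_j\Big)+\tilde O(h^3),\tag{S.17}$$
where
$$P_{jk}=\bar w_kW_{kj}-\sum_i\bar w_iW_{ij}W_{ik},\qquad \gamma_j=\sum_i\bar w_iW_{ij}\beta_i.$$
Since $P_{jk}=\tilde O(h^4)$ and $\gamma_j=\tilde O(h^2)$, we have $A_j=\tilde O(h^2)$. Hence $\sum a_{ij}^2+\sum A_j^2=\tilde O(N)$. Applying (S.2) to (S.14) gives $Z_n(T)=\tilde O(1)$.

*Step 2: the variance.* Take $T=T_0$ and fix a symmetric $B$. Given $\mathcal G$, the variance of (S.14) is
$$\sum_{i\ne j}\big[a_{ij}^2E\chi_{U_i}(V,V')^2+a_{ij}a_{ji}E\{\chi_{U_i}(V,V')\chi_{U_j}(V',V)\}\big]+\operatorname{var}\rho_B\sum_jA_j^2,\tag{S.18}$$
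where the expectations are over $V,V'$. Substituting the leading terms of (S.16) and (S.17) changes it by $\tilde O(hN)$.

The result is a sum of $n$ terms of size $\tilde O(h^4)$, each involving only the errors within distance $2h\log n$ of one point. Its variance given the $U_i$ is thus $\tilde O(nh^{-4}h^8)=\tilde O(N)$. We may replace it by its mean given the $U_i$, with error $o_p(N)$.

The $\tilde O(nh)$ points within $3h\log n$ of $\partial S$ contribute $\tilde O(hN)$. At every other $U_j\in S$, (S.15), (S.1) and the Lipschitz property in (C4) give
$$P_{jk}=h^4\frac{\bar w_j}{f_U(U_j)}(\phi_T-\phi_{2T})(U_{jk}/h)+\tilde O(h^5),\qquad\gamma_j=h^2\bar w_jb(U_j)+\tilde O(h^3).$$
Now $\int\phi_T^2=\nu$ and $\int(\phi_T-\phi_{2T})^2=\nu\kappa$. So, up to errors $\tilde O(h^5)$,
$$\sum_kW_{jk}^2=\sum_kW_{jk}W_{kj}=\frac{h^4\nu}{f_U(U_j)},\qquad\sum_{k\ne j}P_{jk}^2=\frac{h^4\nu\kappa\,\bar w_j^2}{f_U(U_j)}.$$
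The leading term of $A_j$ has conditional second moment $\sigma^4\sum_{k\ne j}P_{jk}^2+\sigma^2\gamma_j^2$. Replacing $\chi_{U_j}$ by $\chi_{U_i}$ in (S.18) costs $\tilde O(hN)$. The law of large numbers for the $U_j$ now shows that (S.18), divided by $N$, converges in probability to $\mathcal V(B)$.

*Step 3: normality.* Partition $\mathbb R^d$ into cubes of side $h^{1/2}$. Delete from the first sum in (S.14) the pairs lying in different cubes. They involve $\tilde O(nh^{1/2})$ points, so their total has conditional variance $\tilde O(Nh^{1/2})$.

Given $\mathcal G$, what remains is a sum of independent centered variables, one for each cube. Let $v_m$ be the sum of the $a_{ij}^2$ and $A_j^2$ in cube $m$. Then $v_m=\tilde O(Nh^{d/2})$ and $\sum_mv_m=\tilde O(N)$. By (S.2), the conditional fourth moments sum to at most $C\sum_mv_m^2=o_p(N^2)$.

Lyapunov's theorem gives $\langle Z_n,B\rangle\Rightarrow\langle Z,B\rangle$. Since $B$ was arbitrary, $Z_n\Rightarrow Z$. ∎

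Lemmas 5 and 6 also give
$$Z_n(T)=Z_n+\tilde O(h^{1/5})\quad\text{for }\|T-T_0\|\le h^{1/5}.\tag{S.19}$$

### S6. Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* Existence was shown in Section S4. Put $\tilde\Gamma=\sqrt N\,\Gamma$ and $\tilde B=\sqrt NB$. Let $\mathsf Q$ be the self-adjoint operator with $\mathcal Q(B)=\langle B,\mathsf QB\rangle$.

At the parameter of any $\hat M_r$ with $r\ge d$, (S.12) and Lemma 6 give
$$0\ge\mathcal E_n(T,\Gamma,B)-\mathcal E_n(T,0,0)\ge cx^2-\tilde O(1)x,\qquad x=\|\tilde\Gamma\|+\|\tilde B\|.$$
With probability tending to one, all these minimizers therefore lie in the product set
$$\|T-T_0\|\le h^{1/5},\qquad\|\tilde\Gamma\|\le h^{-1/20},\qquad \tilde B\succeq0,\ \|\tilde B\|\le h^{-1/20}.$$
This set is contained in $\Theta(2h^{1/5})$. On it, (S.11), (S.12) and (S.19) give
$$\tfrac12N^{-1/2}\nabla_B\mathcal E_n(\theta)=\mathsf Q\tilde B-Z_n+\tilde O(h^{3/20}).\tag{S.20}$$
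Integrating from $0$ to $\tilde B$ yields
$$\mathcal E_n(T,\Gamma,B)=\mathcal E_n(T,\Gamma,0)+\mathcal Q(\tilde B)-2\langle Z_n,\tilde B\rangle+\tilde O(h^{1/10}).$$
The minimizations over $(T,\Gamma)$ and over $B$ separate, and the rank constraint involves only $B$. The maximizers defining $\Lambda_k(Z_n)$ are $O_p(1)$. Hence
$$\mathcal E_n(\hat M_d)-\mathcal E_n(\hat M_{d+k})=\Lambda_k(Z_n)+o_p(1).$$
Since $\Lambda_k$ is continuous, this proves (i).

Convergence of the minimizer would not by itself determine its rank, so we also use the optimality conditions. Let $\tilde B_n$ correspond to $\hat M_p$, and let $D_n$ be the left side of (S.20) at that point. Optimality over the cone gives $D_n\succeq0$ and $D_n\tilde B_n=0$. So $\tilde B_n$ and $D_n$ are the positive and negative parts of $H_n=\tilde B_n-D_n$.

Define $\Phi(H)=\mathsf QH_+-H_-$. By (S.20), $\Phi(H_n)=Z_n+o_p(1)$. The optimality conditions for the limiting problem show that $\Phi(H)=Z$ holds exactly when $H_+=B^*$ and $H_-=\mathsf QB^*-Z$. The matrix $B^*$ is the projection of $\mathsf Q^{-1}Z$ onto a convex cone in the norm $\mathcal Q^{1/2}$, so it is Lipschitz in $Z$. Thus $\Phi$ is a bi-Lipschitz bijection of the symmetric matrices, and $H_n\Rightarrow H=\Phi^{-1}(Z)$, jointly with (i).

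The matrix $Z$ has a positive density, and Lipschitz maps preserve null sets. Therefore $H$ is almost surely nonsingular and has full support. The number of positive eigenvalues is continuous at nonsingular matrices. This proves (iii) and the final assertion.

By (S.7), $M(\theta)$ is congruent to $\operatorname{diag}(h^{-2}T^{-1},B)$ through a matrix $I+O(h^2)$. The min–max principle gives $\lambda_{d+k}\{M(\theta)\}=\{1+O(h^2)\}\lambda_k(B)$, which proves (ii). ∎

*Proof of Corollary 1.* For normal $V$, $\operatorname{var}\rho_B=\|B\|^2/2$. For radial $w$, both $E\{w(u,V)VV^\top\}$ and $E\{w(u,V)^2VV^\top\}$ are multiples of $I$, and $E\{w(u,V)\rho_B(V)\}$ is a multiple of $\operatorname{tr}B$. The odd and even parts of $\chi_u$ are orthogonal. Expanding the squares gives
$$\mathcal Q(B)=a_0\|B\|^2,\qquad\mathcal V(B)=a_1^2\|B\|^2+a_2^2(\operatorname{tr}B)^2,$$
where the last term equals $\sigma^4\nu\int[E\{w(u,V)\rho_B(V)\}]^2du$. It vanishes if $w$ does not depend on $v$.

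Thus $Z$ has the law of $a_1G+a_2\zeta I$, with $B^*=Z_+/a_0$ and $\Lambda_k=\sum_{j\le k}\lambda_j(Z)_+^2/a_0$. For $r\ge d$, $\mathrm{CM}_n(\hat M_r)\to\sigma^2Ew$ and $n_w/n\to Ew$ in probability. The assertions follow with $a=a_2/a_1$ and $c=a_1^2/(a_0\sigma^2)$.

If $w=1_S(u)$, then (S.6) gives
$$a_0=\tfrac32\sigma^2\nu|S|,\qquad a_1^2=\sigma^4\nu|S|\,(2+\kappa/2+d/8),$$
which yields (2.1). ∎

*Proof of Corollary 2.* The ratio minus one, multiplied by $n$, converges to $\Lambda_1(Z)/(\sigma^2Ew)$. This limit is finite. It has unbounded support, because $\Lambda_1(Z)\ge c(Z_{11})_+^2$. ∎

### S7. Proof of Theorem 2

*The noise predictors.* Fix $\alpha\in(0,1)$. We construct $V$, $B$ and a vector $\gamma$ such that
$$E\{\mu_{2B}(V)/\mu_B(V)^2\}<4,\qquad E\{1-\gamma^\top m_B(V)\}^2<4\alpha.\tag{S.21}$$
Take an integer $m\ge4\alpha^{-4}$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. First let $V$ equal $Le_0$ with probability $\alpha$, and otherwise be uniform on the points $v_j=(\tfrac12\log m)^{1/2}e_j$, $1\le j\le m$. Take $B=I$.

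As $L\to\infty$, both $\mu_I(Le_0)$ and $\mu_{2I}(Le_0)$ tend to $\alpha$. Also $\mu_I(v_j)\to(1-\alpha)c_1$ and $\mu_{2I}(v_j)\to(1-\alpha)c_2$, where $m^{-1/2}\le c_1\le2m^{-1/2}$ and $c_2\le2/m$. So the first expectation in (S.21) tends to $1+c_2/c_1^2\le3$. Moreover,
$$\frac{e_0^\top m_I(Le_0)}{e_0^\top m_I(v_j)}=-\frac{(1-\alpha)\mu_I(v_j)}{\alpha\,\mu_I(Le_0)}\to-\frac{(1-\alpha)^2c_1}{\alpha^2}\in(-1,0).$$
Hence (S.21) holds for large $L$, with $\gamma=e_0/\{e_0^\top m_I(v_1)\}$.

Now add independent $N(0,\varsigma^2I)$ noise to $V$. The bounds $\mu_I(v)\ge\exp(-E|V-v|^2/2)$ and $|m_I|\le1/\mu_I$ justify dominated convergence as $\varsigma\to0$. So (S.21) persists for small $\varsigma$. With probability tending to one, $\max_i|V_i|^2\le C+C\varsigma^2\log n$. For small $\varsigma$, the condition on $\mu_B$ in Lemma 4(b) therefore holds.

Finally, standardize $V$, transforming $B$ and $\gamma$ accordingly. The resulting normal mixture satisfies (C1).

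*The link.* Let $U\sim N(0,I_d)$, let $\phi$ be the standard normal density, and put
$$g(u)=\sum_{j=1}^dg_1(u_j),\qquad g_1'(x)=k(x-x_0)\phi(x)^{-1/2},\qquad x_0>1.$$
Choose $k$ of unit $L^2$ norm, in a fixed two-dimensional space of smooth functions supported on $[-1,1]$, so that $\int g_1'\phi=0$. Then (C2) holds. Let $w=1_S(u)$, where $S$ is a centered cube that contains $[-x_0-1,x_0+1]^d$ and is large enough for (C4).

Direct calculation gives
$$b_T(u)=\sum_jT_{jj}b^\circ(u_j)-\sum_{j\ne l}T_{jl}g_1'(u_j)u_l,\qquad b^\circ(x)=\frac{k'(x-x_0)}{2\phi(x)^{1/2}}-\frac34xg_1'(x).$$
Given $U\in S$, the coordinates of $U$ are i.i.d., and both $u_j$ and $g_1'(u_j)$ have mean zero. So the gradient of $R_0$ at any positive multiple of $I$ is a multiple of $I$. By convexity, $T_0=t_0I$ for some $t_0>0$.

Write $\|F\|_w^2=E(wF^2)$. Uniformly in $x_0$ and $S$,
$$\big\|b_I+\tfrac34x_0\mathbf 1^\top\dot g\big\|_w\le C,\qquad c\le\|\mathbf 1^\top\dot g\|_w\le C.$$

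*Comparison of the risks.* Put $\Gamma=\tfrac34x_0\mathbf 1\gamma^\top$. For large $x_0$, independence and (S.21) give
$$\|b_I+\dot g^\top\Gamma m_B\|_w^2\le C(x_0^{-2}+\alpha)\|b_I\|_w^2.$$
For $\theta=(tt_0I,tt_0\Gamma,B)$, it follows that
$$R(\theta)\le\{Ct^2(x_0^{-2}+\alpha)+4t^{-d/2}\}R_0(T_0).$$
Choose $t$ large, and then $x_0$ large and $\alpha$ small, so that $R(\theta)<\delta R_0(T_0)/2$. By Lemma 4(b), $\mathcal E_n(\hat M_p)/N\le R(\theta)+o_p(1)$.

On the other hand, $EV=0$ gives $R(T,\Gamma',0)\ge R_0(T)$ for all $T$ and $\Gamma'$, with equality at $\Gamma'=0$. By Lemmas 3 and 4(a,b), the minimizers exist with probability tending to one, and $\mathcal E_n(\hat M_d)/N\to R_0(T_0)$ in probability. The theorem follows. ∎
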